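\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Nearly Linear Deterministic Features for Every Subgaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features approximate a shift-invariant kernel on a bounded subset
of $\R^d$ with a number of features that is essentially linear in $d$. For a
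general kernel with subgaussian spectrum, the known deterministic constructions
use $d^R$ features, and the exponent $R$ grows without bound as the error
shrinks or the region grows. We close this gap in the exponent. For every fixed
error and diameter, we give a deterministic polynomial-time algorithm that reads
the low-order moments of any subgaussian spectrum and returns a real feature map
of dimension $d^{1+o(1)}$. The exponent $1$ is optimal. The algorithm rests on a
structure theorem: after polynomial truncation, every subgaussian kernel is
dominated by a kernel that is built, up to small error, from powers of the inner
product and $O(\log d)$ further bits about each input. Our features are not
trigonometric. We show that finding an accurate quadrature rule with
non-negative weights from the same input is NP-hard under randomized reductions.
\end{abstract}

\section{Introduction}

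A kernel machine can be trained by linear methods once its kernel is written as
$k(x,y)\approx\ip{z(x)}{z(y)}$ for a feature map $z\colon\R^d\to\R^D$. The cost
of training is then governed by $D$. For shift-invariant kernels, Rahimi and
Recht~\cite{RR} obtain uniform error $\epsilon$ on a bounded set with
$D=\tilde O(d/\epsilon^2)$ by sampling frequencies from the spectrum of $k$. The
guarantee holds with high probability, and no efficient way is known to check it
for the sample that was drawn.

Dao, De Sa and R\'e~\cite{DDR} asked how much of this randomness is needed. They
singled out the kernels whose spectrum is subgaussian with parameter $b$, and
proved that a non-negative quadrature rule that matches the moments of the
spectrum up to degree $R=O(b^2M^2+\log(1/\epsilon))$ has error $\epsilon$ on
regions of diameter $M$. In fixed dimension this is far better than sampling. In
high dimension two obstacles remain. The rule has up to $\binom{d+R}{R}$ nodes,
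so each gain in accuracy raises the power of $d$. Moreover, no efficient way to
find the rule for a general spectrum was given.

Our main result removes both obstacles for the whole subgaussian class.

\begin{theorem}\label{thm:main}
For all $b,M,\epsilon>0$ there are a constant $C$, an integer
$R=O(b^2M^2+\log(2+1/\epsilon))$, and a deterministic algorithm with the
following property. Let $d\ge3$, and let $k$ be a real kernel on $\R^d$ with
$b$-subgaussian spectrum. Given the moments of the spectrum of order at most
$2R$, each to within $d^{-C}$, the algorithm runs in time $d^C$ and returns a map
$z\colon\{x:\norm{x}\le M\}\to\R^D$, computable in time $d^C$, such that
\[
  D\le d\cdot 2^{C(\log\log d)^2}
  \qquad\text{and}\qquad
  \sup_{\norm{x},\norm{y}\le M}\bigl|k(x-y)-\ip{z(x)}{z(y)}\bigr|\le\epsilon .
\]
\end{theorem}

The inner product is the Euclidean one, so the approximate kernel is positive
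semidefinite. The spectrum need not factor, be rotation invariant, or have a
density. Thus, at any fixed accuracy and diameter, randomness does not improve
the exponent of $d$. The theorem is about that exponent only. The constant $C$
is very large, we do not match the $\epsilon^{-2}$ rate of sampling, and we make
no claim that the algorithm is practical.

The paper contains the following results.
\begin{itemize}
\item Section~\ref{sec:kernels} proves that every subgaussian kernel has a
\emph{Gaussian envelope}, a dominating kernel of a simple form that can be found
by semidefinite programming. It then constructs features for the envelope and
transfers them to the original kernel.
\item Section~\ref{sec:anova} applies this to normalized ANOVA kernels. The
number of features does not depend on the rank, degree or size of the hypergraph.
\item Section~\ref{sec:limits} shows that $\Omega(d)$ features are necessary. It
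also shows that Theorem~\ref{thm:main} cannot hold for non-negative quadrature
rules of any polynomial size, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{itemize}

\section{Related Work}

The uniform error of random Fourier features is analyzed in~\cite{RR,SS}.
Deterministic alternatives include Taylor features~\cite{CKS}, quasi-Monte Carlo
rules~\cite{ASYM}, and Gaussian quadrature and sparse grids~\cite{DDR,MK,CLM}.
Their bounds are exponential in $d$, or polynomial with a degree that depends on
the accuracy. Spherical-radial rules~\cite{BZM} work well in higher dimension
but are randomized. For a general subgaussian spectrum, the best deterministic
bound we know comes from factoring a truncated moment matrix, and is
$\binom{d+R}{R}$.

More is known for special spectra. Building on Indyk's explicit embedding of
$\ell_2$ into $\ell_1$~\cite{Indyk}, Karnin, Rabani and Shpilka~\cite{KRS}
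construct $d^{1+o(1)}$ points that fool spherical caps. This already gives
$d^{1+o(1)}$ features for the Gaussian kernel at fixed $M$ and $\epsilon$. The
generators of~\cite{KM} and~\cite{GKM} handle small errors for Gaussian and
product spectra. These constructions rely on rotation invariance or on
independence. We use a version of Indyk's embedding due to Fawzi, Hayden and
Sen~\cite{FHS} to handle the kernels $\ip{x}{y}^m$. Our work lies in reducing an
arbitrary subgaussian kernel to these.

Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT} used Talagrand's comparison
theorem~\cite{Talagrand} to show that the moment bounds of every subgaussian
distribution have sum-of-squares proofs. Theirs is the closest earlier result in
spirit, but a bound on the moments does not by itself give features. Van
Handel~\cite{vH}, using a tensorization argument of Liu~\cite{Liu}, showed that
a subgaussian vector is a conditional expectation of a Gaussian vector. Hua,
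Song and Tudose~\cite{HST} used a coupling of this kind with log-concave
conditional laws in their solution of Talagrand's convexity problem. Our
Lemma~\ref{lem:coupling} is a form of these results and is not new. Our cumulant
estimate follows the Poincar\'e argument of Kothari and Steinhardt~\cite{KS}.

We also use matching pursuit~\cite{MZ}, with a stopping argument in the style of
Hilbert space regularity lemmas~\cite{LS}, low-rank approximation of tensors as
in~\cite{FKKV}, and small nets of quantum states in the spirit of~\cite{BH}.

\section{Kernels and Gaussian Envelopes}\label{sec:kernels}

By Bochner's theorem, a continuous positive definite function $k$ with $k(0)=1$
has the form $k(u)=\E e^{i\ip{u}{X}}$. The law of $X$ is the \emph{spectrum} of
$k$. It is symmetric when $k$ is real.

\begin{definition}
A random vector $X$ is \emph{$b$-subgaussian} if
$\E e^{\ip{t}{X}}\le e^{b^2\norm{t}^2/2}$ for all $t$.
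\end{definition}

Such a vector has mean zero. Talagrand's comparison theorem~\cite{Talagrand}
states that there is an absolute constant $c_0\ge1$ such that, in every
dimension, for every $b$-subgaussian $X$ and every finite set $T$,
\begin{equation}\label{eq:talagrand}
  \E\max_{t\in T}\ip{t}{X}\le c_0b\;\E\max_{t\in T}\ip{t}{G},
\end{equation}
where $G$ is a standard Gaussian vector. We rescale the spectrum and the inputs
so that
\[
  b=b_0:=\frac1{2c_0},\qquad x,y\in\cB:=\{x:\norm{x}\le\rho\},
\]
where $\rho=\max(1,2c_0bM)$ in terms of the original parameters. We assume
$\epsilon<1$. A \emph{constant} is a quantity that does not depend on $d$ or on
the spectrum, and $O(\cdot)$ hides constants. Running times count arithmetic
operations, and eigendecompositions are treated as exact. Proofs are given in
the appendices.

\subsection{Polynomial Truncation}

Let $p$ be the Taylor polynomial of degree $R$ of $h(t)=\cos t+\sin t$, and put
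\[
  k_R(x,y)=\E\bigl[p(\ip{x}{X})\,p(\ip{y}{X})\bigr].
\]
By symmetry of the spectrum, $k(x-y)=\E[h(\ip{x}{X})h(\ip{y}{X})]$. For
$x\in\cB$ we have $\E\ip{x}{X}^{2n}\le2(2\rho^2)^nn!$. Hence
$h(\ip{x}{X})$ has $L^2$ norm $1$ and lies within
$2(\sqrt2\rho)^{R+1}/\sqrt{(R+1)!}$ of $p(\ip{x}{X})$ in $L^2$. We fix $R$, at
most an absolute constant times $\rho^2+\log(1/\epsilon)$, so that
\begin{equation}\label{eq:trunc}
  |k(x-y)-k_R(x,y)|\le\epsilon/5\qquad(x,y\in\cB).
\end{equation}

Let $W_j=\bigoplus_{i\le j}\Sym^i(\R^d)$ be the space of symmetric tensors of
order at most $j$, with the Frobenius norm. Let $W=W_R$, and let $\Sm$ be the
space of symmetric matrices on $W$. We write $\norm{\cdot}_F$ and
$\norm{\cdot}_*$ for the Frobenius and trace norms. Put
\[
  \psi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes R})\in W,\qquad
  \sigma_x=\frac{\psi(x)\psi(x)^\top}{(R+1)\rho^{2R}},\qquad
  \cD=\{\sigma\in\Sm:\sigma\succeq0,\ \tr\sigma\le1\}.
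\]
Then $\sigma_x\in\cD$ for $x\in\cB$.

\subsection{Gaussian Deconvolution}

The first step writes $X$ as a Gaussian vector minus a well-behaved noise.

\begin{lemma}[after \cite{Liu,vH,HST}]\label{lem:coupling}
Let $X$ be $b_0$-subgaussian with finite support. It can be coupled with a
standard Gaussian $G$ so that $\E[G\mid X]=X$ and each conditional law of $G$
given $X$ has a smooth log-concave density relative to the Gaussian measure.
\end{lemma}

The vector $X$ itself may have very poor concentration. The noise $G-X$,
however, satisfies a Poincar\'e inequality once $X$ is fixed, so we can divide by
its moment generating function in a controlled way. Define the Wick powers
$H_a(x)$ by $e^{\ip{x}{G}-\norm{x}^2/2}=\sum_aH_a(x)/a!$, with $H_a$ homogeneous
of degree $a$ in $x$.

\begin{theorem}\label{thm:expansion}
In the coupling of Lemma~\ref{lem:coupling} there are matrices
$A_0,\dots,A_R\in\Sm$, which are functions of $X$ and have operator norm bounded
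by a constant, such that
\[
  p(\ip{x}{X})=\sum_{a=0}^R\tr(A_a\sigma_x)\,\E[H_a(x)\mid X]
  \qquad\text{for all }x\in\R^d .
\]
\end{theorem}

The two factors have different roles. The Wick powers depend on all $d$ degrees
of freedom of $x$, but in a way that we know exactly. The coefficients
$\tr(A_a\sigma_x)$ are unknown, but their operator norm bound will let us
describe them with $O(\log d)$ bits.

\subsection{Envelopes}

The algorithm cannot compute the coupling. We therefore keep only those
consequences of Theorem~\ref{thm:expansion} that are convex constraints on
polynomially many numbers.

\begin{definition}\label{def:envelope}
Let $F_l\colon\Sm\times\Sm\to W_{R-l}\otimes W_{R-l}$, $0\le l\le R$, be
bilinear maps, whose values we view as matrices on $W$. Define $E_0,\dots,E_R$
by the polynomial identity
\begin{equation}\label{eq:split}
  \sum_{l=0}^R(\ip{x}{y}+s)^l\,\psi(x)^\top F_l(\sigma,\tau)\psi(y)
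  =\sum_{m=0}^Rs^mE_m(x,\sigma;y,\tau).
\end{equation}
Let $Q$ be a quadratic form on $\Sm$. These data are a \emph{Gaussian envelope of
size $C$} for a kernel $\tilde k$ on $\R^d$ if the following hold.
\begin{itemize}
\item[(E1)] Each $E_m$ is a positive semidefinite kernel on $\R^d\times\Sm$.
\item[(E2)] $E_0(x,\sigma_x;y,\sigma_y)-\tilde k(x,y)$ is a positive
semidefinite kernel on $\R^d$.
\item[(E3)] $Q(\sigma)=\sum_\alpha\tr(B_\alpha\sigma)^2$ for some
$B_\alpha\in\Sm$ with $\sum_\alpha B_\alpha^2\preceq CI$.
\item[(E4)] Index the entries of all the $F_l$, in orthonormal bases, by $\iota$,
and write entry $\iota$ as $\tr(F^\iota(\sigma)\tau)$ with
$F^\iota(\sigma)\in\Sm$. Let $(e_i)$ be an orthonormal basis of $W$. For all
$\sigma_i\in\Sm$,
\[
  \sum_\iota\Bigl\|\sum_iF^\iota(\sigma_i)e_i\Bigr\|^2\le\sum_iQ(\sigma_i).
\]
\end{itemize}
\end{definition}

Condition (E4) is a semidefinite form of a simple inequality. Taking
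$\sigma_i=\phi_i\sigma$ for a unit vector $\phi$ gives
$\norm{F_l(\sigma,\phi\phi^\top)}_F^2\le Q(\sigma)$. Similarly, (E3) gives
$Q(\phi\phi^\top)\le C$. By the spectral theorem and the triangle inequality,
\begin{equation}\label{eq:HS}
  \norm{F_l(\sigma,\tau)}_F\le\sqrt{Q(\sigma)}\,\norm{\tau}_*,
  \qquad \sqrt{Q(\sigma)}\le\sqrt C\,\norm{\sigma}_* .
\end{equation}

\begin{theorem}\label{thm:envelope}
From the input of Theorem~\ref{thm:main} one can compute, in deterministic
polynomial time, a positive semidefinite kernel $\tilde k$ of degree at most $R$
in each variable, with $|\tilde k-k_R|\le\epsilon/5$ on $\cB\times\cB$, and a
Gaussian envelope of constant size for $\tilde k$.
\end{theorem}

\subsection{Features for the Envelope}

By (E3), the set $\cD$ has a net $\cN$ of polynomial size in the seminorm
$\sqrt Q$ (Lemma~\ref{lem:net}). For $\sigma,\tau\in\cN$, the Frobenius bound
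\eqref{eq:HS} implies that $\psi(x)^\top F_l(\sigma,\tau)\psi(y)$ essentially
depends on a constant number of directions. Altogether this gives polynomially
many special directions.

We split $x=\hat x+r$, where $\hat x$ is a sparse combination of special
directions and $r$ is nearly orthogonal to all of them. We split $y=\hat y+r'$
in the same way. Then \eqref{eq:split} with $s=\ip{r}{r'}$ gives
\[
  E_0(x,\sigma;y,\tau)\approx\sum_m\ip{r}{r'}^mE_m(\hat x,\sigma;\hat y,\tau).
\]
After rounding, the pair $(\hat x,\sigma)$ takes only polynomially many values.
So the second factor is a finite Gram matrix, which we can compress directly.

\begin{theorem}\label{thm:features}
Suppose we are given an envelope of constant size, a set $\cN\subset\cD$ of
polynomial size, and a constant $\delta>0$. In deterministic polynomial time one
can construct and evaluate a map $z_0\colon\cB\times\cN\to\R^{D_0}$ with
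$D_0\le d\cdot2^{O((\log\log d)^2)}$ and
\[
  \bigl|\ip{z_0(x,\sigma)}{z_0(y,\tau)}-E_0(x,\sigma;y,\tau)\bigr|\le\delta
  \qquad(x,y\in\cB,\ \sigma,\tau\in\cN).
\]
\end{theorem}

\subsection{From the Envelope to the Kernel}

Let $\Psi$ be an exact feature map of $E_0$, and call its values on
$\cB\times\cN$ \emph{atoms}. By (E2), $\tilde k$ is close to a kernel of the form
$\ip{v}{Lv'}$, where $v,v'$ are atoms and $0\preceq L\preceq I$. The obvious
features $L^{1/2}v$ cannot be compressed by Theorem~\ref{thm:features}, which
handles only short combinations of atoms. We use instead the identity
\[
  L=\int_0^\infty L^2(L+\lambda)^{-2}\,d\lambda
\]
and solve each ridge problem $(L+\lambda)w=Lv$ greedily over the atoms. The
greedy solutions may be far from the true ones, but they still satisfy the
identity approximately.

A \emph{search oracle} for a set $\cA$ in the unit ball of a Euclidean space
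takes a unit vector $w$ and a constant $\zeta>0$. It returns $a\in\cA$ with
$|\ip{w}{a}|\ge\sup_{a'\in\cA}|\ip{w}{a'}|-\zeta$.

\begin{theorem}\label{thm:domination}
For every $\delta>0$ there is $K=K(\delta)$ with the following property. Let
$\cA$ have a search oracle, and let $0\preceq L\preceq I$. From $v\in\cA$ one can
compute, deterministically in polynomial time with the oracle, vectors
$w_1(v),\dots,w_K(v)$ such that
\[
  \Bigl|\sum_{j=1}^K\ip{w_j(v)}{w_j(v')}-\ip{v}{Lv'}\Bigr|\le\delta
  \qquad\text{for all }v,v'\in\cA .
\]
Each $w_j(v)$ is given as a linear combination of at most $K$ elements of $\cA$,
with coefficients of $\ell_1$ norm at most $K$.
\end{theorem}

Replacing each atom in these combinations by its image under $z_0$ proves
Theorem~\ref{thm:main}.

\section{ANOVA Kernels}\label{sec:anova}

Let $\mathcal S$ be a family of $m$ subsets of $\{1,\dots,d\}$, and let $k_1$ be a
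real one-dimensional kernel with $b$-subgaussian spectrum. The normalized ANOVA
kernel is
\[
  k(x-y)=\frac1m\sum_{S\in\mathcal S}\prod_{i\in S}k_1(x_i-y_i).
\]
Its spectrum is a mixture of $b$-subgaussian product measures, so it is
$b$-subgaussian. The moment with exponent vector $r$ is the product of the
one-dimensional moments of orders $r_i$, times the fraction of sets $S$ that
contain the support of $r$. Theorem~\ref{thm:main} therefore applies.

\begin{corollary}
Fix $b,M,\epsilon$. Given $\mathcal S$ and the low-order moments of the spectrum
of $k_1$, one can construct in deterministic time $m\,d^{O(1)}$ a feature map for
$k$ of dimension $d^{1+o(1)}$, with error at most $\epsilon$ on the ball of
radius $M$.
\end{corollary}

The bound for sparse ANOVA kernels in~\cite{DDR} is linear in $m$ and exponential
in $\max|S|$, and it controls the error of the unnormalized sum. The two results
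are complementary. Ours is useful when the sets are large or numerous.

\section{Limits of Feature Maps and of Quadrature}\label{sec:limits}

A standard volume argument shows that the exponent in Theorem~\ref{thm:main} is
optimal. Take $k(u)=e^{-\norm{u}^2/2}$, $M=1$ and $\epsilon=1/100$. The unit ball
contains $2^d$ points at pairwise distance at least $1/2$. Their feature vectors
have norm at most $1.01$ and pairwise distance at least
$(2-2e^{-1/8}-0.04)^{1/2}>0.44$. Comparing volumes gives $6^D\ge2^d$, so
$D\ge d/3$.

One might hope to obtain Theorem~\ref{thm:main} from a quadrature rule, that is,
from nodes $\omega_i$ and weights $a_i\ge0$ with
$|k(u)-\sum_ia_i\cos\ip{\omega_i}{u}|\le\epsilon$ for $\norm{u}\le M$. Small
rules exist, by sampling. But they are hard to find from the moments.

\begin{theorem}\label{thm:hard}
There are absolute constants $b,M,\epsilon>0$ for which the following holds.
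Suppose that for some constant $K$ a randomized polynomial-time algorithm, given
the moments of order at most $K$ of any symmetric $b$-subgaussian spectrum to
within $d^{-K}$, returns such a rule with probability at least $3/4$. Then
$\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}

So the difficulty of constructing non-negative rules noted in~\cite{DDR} is
intrinsic when the spectrum is specified by its moments. It persists even if one
gives up exactness and allows any polynomial number of nodes.

\section{Conclusion}

At fixed accuracy and diameter, every subgaussian kernel has an efficiently
computable deterministic feature map of dimension $d^{1+o(1)}$. This matches
random Fourier features, and the lower bound, up to a factor $d^{o(1)}$. It
remains open whether $O(d)$ features can be reached, whether the size and the
running time can be made polynomial in $1/\epsilon$ as well, and whether
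quadrature rules with signed weights can do as well as general feature maps.

\appendix

\section{Auxiliary constructions}

\subsection{Matching pursuit with a harmonic stopping time}

Let $\cA$ lie in the unit ball of a Euclidean space, let $\norm{u}\le1$, and let
$N\ge2$. Put $r_0=u$. For $0\le n\le N$, choose $a_n\in\cA$ that maximizes
$|\ip{r_n}{a}|$ to within $1/N$, and set
\[
  c_n=\ip{r_n}{a_n},\qquad r_{n+1}=r_n-c_na_n,\qquad
  P_nu=u-r_n,\qquad \gamma_n(u)=\sqrt n\,\sup_{a\in\cA}|\ip{r_n}{a}| .
\]
Let $\mu_n$ be the probability weights on $\{1,\dots,N\}$ proportional to $1/n$.
Call a vector \emph{$n$-short} if it is a combination of at most $n$ elements of
$\cA$ with coefficients of $\ell_1$ norm at most $\sqrt n$.

\begin{lemma}\label{lem:greedy}
The vector $P_nu$ is $n$-short, $\norm{r_n}\le\norm{u}$, and
$|\ip{r_n}{w}|\le\gamma_n(u)$ for every $n$-short $w$. Moreover,
$\sum_n\mu_n\gamma_n(u)\le2/\sqrt{\ln N}$.
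\end{lemma}

\begin{proof}
We have $\norm{r_{n+1}}^2\le\norm{r_n}^2-c_n^2$, so $\sum c_n^2\le1$. The first
three claims follow from this, Cauchy--Schwarz, and the definition of $\gamma_n$.
Since $\mu_n\le1/(n\ln N)$,
\[
  \sum_{n=1}^N\mu_n\gamma_n(u)^2\le\frac1{\ln N}\sum_{n=1}^N(|c_n|+1/N)^2
  \le\frac4{\ln N}.
\]
Jensen's inequality gives the last claim.
\end{proof}

\subsection{Special directions of a tensor}

\begin{lemma}\label{lem:junta}
Given a tensor $T$ of order $n$ and $\beta>0$, one can compute a set $\cV(T)$ of at
most $n/\beta^2$ unit vectors such that, for all $x_1,\dots,x_n$ and all $i$,
\[
  |T(x_1,\dots,x_n)|\le\norm{T}_F
  \Bigl(\beta\norm{x_i}+\max_{v\in\cV(T)}|\ip{v}{x_i}|\Bigr)\prod_{j\ne i}\norm{x_j}.
\]
An empty maximum is zero.
\end{lemma}

\begin{proof}
Assume $\norm{T}_F=1$. View $T$ as a matrix whose rows are indexed by mode $i$,
with singular values $s_a$ and left singular vectors $v_a$. Then
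$\sum s_a^2=1$, and the left side is at most
$(\sum_as_a^2\ip{v_a}{x_i}^2)^{1/2}\prod_{j\ne i}\norm{x_j}$. Keep the $v_a$ with
$s_a>\beta$, for every $i$.
\end{proof}

\subsection{A net of polynomial size}

We use the following result of Wigderson and Xiao~\cite{WX}. Given a list of
symmetric $n\times n$ matrices of norm at most $1$ and $\theta>0$, one can choose
in deterministic polynomial time $O(\theta^{-2}\log(2n))$ of them, with
repetition, whose average is within $\theta$ of the average of the list in
operator norm.

\begin{lemma}\label{lem:net}
Let $Q$ satisfy \textup{(E3)} with constant $C$, and let $\delta\in(0,1)$ be a
constant. In deterministic polynomial time one can compute $\cN\subset\cD$ such
that each $\sigma\in\cD$ has some $\tau\in\cN$ with
$\sqrt{Q(\sigma-\tau)}\le9\sqrt C\,\delta$.
\end{lemma}

\begin{proof}
Scale so that $C=1$. The sum $\sum B_\alpha^2$ is a linear function of
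$Q=\sum B_\alpha\otimes B_\alpha$, so we may take the $B_\alpha$ from an
eigendecomposition of $Q$. Let $g$ be uniform on a $4$-wise independent family of
sign vectors of polynomial size, and put $B(g)=\sum g_\alpha B_\alpha$. Let
$\bar B(g)$ be $B(g)$ with its eigenvalues clipped to $[-1/\delta,1/\delta]$. Then
$|B(g)-\bar B(g)|\preceq\delta B(g)^2$ and $\E B(g)^2\preceq I$.

Let $\nu=\sigma-\tau$ with $\sigma,\tau\in\cD$. The variable $\tr(B(g)\nu)$ has
second moment $Q(\nu)$ and fourth moment at most $3Q(\nu)^2$. By H\"older's
inequality and the clipping bound,
\[
  \sqrt{Q(\nu)/3}\le\E|\tr(B(g)\nu)|
  \le\bigl(\E\tr(\bar B(g)\nu)^2\bigr)^{1/2}+2\delta .
\]
By~\cite{WX} we can choose $g_1,\dots,g_s$, with $s=O(\log d)$, so that the
average of $\bar B(g_j)\otimes\bar B(g_j)$ is within $\delta^2$ of
$\E[\bar B(g)\otimes\bar B(g)]$. Since $\norm{\nu\otimes\nu}_*\le4$,
\[
  \E\tr(\bar B(g)\nu)^2\le\max_j\tr(\bar B(g_j)\nu)^2+4\delta^2 .
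\]
Cover $[-1/\delta,1/\delta]^s$ by $\lceil2/\delta^2\rceil^s=d^{O(1)}$ cubes of side
$\delta$. For each center $a$, minimize the convex function
$\max_j|\tr(\bar B(g_j)\tau)-a_j|$ over $\tau\in\cD$ to within $\delta$, and put
the result in $\cN$.

For $\sigma\in\cD$, the vector $(\tr(\bar B(g_j)\sigma))_j$ lies in one of the
cubes. The corresponding $\tau$ has $\max_j|\tr(\bar B(g_j)\nu)|\le2\delta$.
Hence $\sqrt{Q(\nu)}\le\sqrt3(\sqrt8+2)\delta\le9\delta$.
\end{proof}

\subsection{Powers of the inner product}

We use the explicit uncertainty relation of Fawzi, Hayden and Sen~\cite{FHS}, in
the version that optimizes the message length. For each constant $\theta>0$ and
all large $n$, it gives $t=2^{O(\log^2n)}$ unitary matrices $U_1,\dots,U_t$ on
$\mathbb C^{2^n}$, computable in time $2^{O(n)}$, and a partition of the
coordinates into $q$ equal blocks of size $2^{O(\log^2n)}$, such that every unit
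vector $x$ satisfies
\begin{equation}\label{eq:fhs}
  \frac1t\sum_{j=1}^t\sum_{a=1}^q\Bigl|\norm{(U_jx)_a}^2-\frac1q\Bigr|\le2\theta .
\end{equation}
Here $(U_jx)_a$ is the restriction of $U_jx$ to block $a$.

\begin{lemma}\label{lem:powers}
For a constant integer $m\ge0$ and a constant $\beta>0$ there is a map $\phi_m$ on
$\R^d$, computable in deterministic polynomial time, with
$d\cdot2^{O((\log\log d)^2)}$ real coordinates and
\[
  |\ip{\phi_m(x)}{\phi_m(y)}-\ip{x}{y}^m|\le\beta\norm{x}^m\norm{y}^m .
\]
\end{lemma}

\begin{proof}
If $m=0$ or $d$ is bounded, use $x^{\otimes m}$. Otherwise pad $d$ to $2^n<2d$. By
homogeneity it suffices to treat unit vectors. For $s=(j,a)$, let $f_s(x)$ be a
unit vector in the direction of $(U_jx)_a$, viewed as a real vector, and chosen
arbitrarily if that block vanishes.

Because $(\sqrt\alpha-\sqrt{\alpha'})^2\le|\alpha-\alpha'|$, inequality
\eqref{eq:fhs} shows that the unit vectors $(t^{-1/2}(U_jx)_a)_s$ and
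$((tq)^{-1/2}f_s(x))_s$ are within $\sqrt{2\theta}$ of each other. The first is an
isometric image of $x$. Thus $g(s)=\ip{f_s(x)}{f_s(y)}\in[-1,1]$ has mean $\bar g$
within $2\sqrt{2\theta}$ of $\ip{x}{y}$.

Take an explicit regular graph of constant degree on the $tq$ indices whose
random walk matrix is within $\theta$, in operator norm, of the uniform
averaging matrix~\cite{Alon}. Let $\phi_m(x)$ be the direct sum of
$f_{s_1}(x)\otimes\dots\otimes f_{s_m}(x)$ over all walks $(s_1,\dots,s_m)$, divided
by the square root of the number of walks. Then
$\ip{\phi_m(x)}{\phi_m(y)}=\E\prod_ig(s_i)$. Replacing the $m-1$ walk matrices one
at a time by the averaging matrix shows that this is within $m\theta$ of
$\bar g^m$. The total error is at most $m(\theta+2\sqrt{2\theta})$, which is at
most $\beta$ for small $\theta$. The dimension is $2^n\cdot2^{O(\log^2n)}$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:coupling}}

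Let $X$ take the values $x_j$ with probabilities $q_j>0$. For affine functions
$\ell_j(g)=u_j+\ip{v_j}{g}$, put
\[
  J(\ell)=\E\log\sum_jq_je^{\ell_j(G)}-\sum_jq_j\ell_j(x_j).
\]
We show that $J$ attains its minimum. Since $\E X=\E G=0$, adding the same affine
function to every $\ell_j$ does not change $J$. So assume $\sum q_j\ell_j=0$. Then
$f=\max_j\ell_j$ is non-negative, and it vanishes identically only if every
$\ell_j$ does. Hence $\E f(G)$ is at least a positive multiple of the norm of
$\ell$ on this finite-dimensional subspace.

Let $T_n$ consist of the vectors $(v_{j_1},\dots,v_{j_n})\in\R^{dn}$ with
$\sum_iu_{j_i}\ge-n^{2/3}$. It is not empty, because some $u_j\ge0$. Let $X^{(n)}$
and $G^{(n)}$ consist of $n$ independent copies of $X$ and $G$. The vector
$X^{(n)}$ is $b_0$-subgaussian. By Chebyshev's inequality, its own index sequence
satisfies the condition defining $T_n$ with probability $1-o(1)$. All inner
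products $\ip{t}{X^{(n)}}$ are bounded by a fixed multiple of $n$. So
\eqref{eq:talagrand} gives
\[
  n\sum_jq_j\ip{v_j}{x_j}-o(n)\le\E\max_{t\in T_n}\ip{t}{X^{(n)}}
  \le\tfrac12\E\max_{t\in T_n}\ip{t}{G^{(n)}}
  \le\tfrac12\bigl(n\,\E f(G)+n^{2/3}\bigr).
\]
Letting $n\to\infty$ and using $\sum q_ju_j=0$, we get
$\sum q_j\ell_j(x_j)\le\frac12\E f(G)$. Therefore
$J(\ell)\ge\log\min_jq_j+\frac12\E f(G)$, and a minimizer exists.

At a minimizer, put $\pi_j=q_je^{\ell_j}/\sum_iq_ie^{\ell_i}$. The derivatives in
$u_j$ and $v_j$ vanish, which says that $\E\pi_j(G)=q_j$ and
$\E[\pi_j(G)G]=q_jx_j$. Draw $G$, and then set $X=x_j$ with probability
$\pi_j(G)$. This is a coupling with $\E[G\mid X]=X$. The conditional density of
$G$ relative to the Gaussian measure is $\pi_j/q_j$. Its logarithm is an affine
function minus a convex one. \qed

\subsection{Proof of Theorem~\ref{thm:expansion}}

Condition on $X$, and let $Z=G-X$. All expectations in this proof are
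conditional. The vector $Z$ is centered. By the Brascamp--Lieb
inequality~\cite{BL}, $\operatorname{Var}f(Z)\le\E\norm{\nabla f(Z)}^2$ for every
polynomial $f$. Let $\kappa_n$ be the cumulant tensors of $Z$. We claim that
\begin{equation}\label{eq:cumulant}
  |\ip{\kappa_{n+1}}{u\otimes T}|\le n!\,\norm{u}\,\norm{T}_F
  \qquad(n\ge1,\ u\in\R^d,\ T\in(\R^d)^{\otimes n}).
\end{equation}
We may assume that $T$ is symmetric. Define symmetric tensors $a_n(z)$ by
\[
  \frac{e^{\ip{x}{z}}}{\E e^{\ip{x}{Z}}}=\sum_n\frac{\ip{a_n(z)}{x^{\otimes n}}}{n!}
  \qquad\text{for small }x .
\]
Then $a_0=1$. For $n\ge1$ we have $\E a_n(Z)=0$ and
$\partial_{z_i}\ip{a_n(z)}{T}=n\ip{a_{n-1}(z)}{T_i}$, where $T_i$ is the $i$th
slice of $T$. The Poincar\'e inequality and induction give
$\E\ip{a_n(Z)}{T}^2\le(n!)^2\norm{T}_F^2$. Differentiating
$\log\E e^{\ip{x}{Z}}$ in the direction $u$ gives
$\ip{\kappa_{n+1}}{u\otimes T}=\E[\ip{u}{Z}\ip{a_n(Z)}{T}]$. Now
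\eqref{eq:cumulant} follows from Cauchy--Schwarz.

Since $G=X+Z$, for small $x$ we have
\[
  e^{\ip{x}{X}}=\E\bigl[e^{\ip{x}{G}-\norm{x}^2/2}\bigr]\cdot
  \exp\Bigl(\frac{\norm{x}^2}2-\sum_{n\ge2}\frac{\ip{\kappa_n}{x^{\otimes n}}}{n!}\Bigr).
\]
Compare homogeneous terms of degree at most $R$, and combine them with the
coefficients of $p$. This gives $p(\ip{x}{X})=\sum_{a\le R}t_a(x)\E H_a(x)$. Here
$t_a$ has degree at most $R$, and is a linear combination, with constant
coefficients, of a constant number of products of $\norm{x}^2$ and the
polynomials $\ip{\kappa_n}{x^{\otimes n}}$.

By \eqref{eq:cumulant}, each factor has the form $\ip{x}{Tx^{\otimes(n-1)}}$ with
$T$ of bounded operator norm. Operator norms multiply under tensor products. So
each product has the form $\ip{x^{\otimes i}}{T'x^{\otimes j}}$ with $i+j\le R$
and $\norm{T'}=O(1)$. Compress each $T'$ to symmetric tensors and view it as a
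block of a matrix on $W$. Taking the linear combination, symmetrizing, and
multiplying by $(R+1)\rho^{2R}$ gives $t_a(x)=\tr(A_a\sigma_x)$ with
$\norm{A_a}=O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}

\paragraph{Existence.}
First let $X$ have finite support. We construct an envelope of constant size for
$k_R$. Put $t_a(\sigma)=\tr(A_a\sigma)$. Let $\mathbf H_n$ be the symmetric
Hermite tensor of $G$, so that $H_n(x)=\ip{\mathbf H_n}{x^{\otimes n}}$. Put
$c_{a,l}=(R+1)\,l!\binom al^2$, and define
\[
  F_l(\sigma,\tau)=\sum_{a=l}^Rc_{a,l}\,
  \E\bigl[t_a(\sigma)t_a(\tau)\,\mathbf H_{2(a-l)}\bigr].
\]
The $a$th term lies in the block $\Sym^{a-l}\otimes\Sym^{a-l}$.

Write $\mathcal E(x)=e^{\ip{x}{G}-\norm{x}^2/2}$. For scalars $\alpha,\alpha'$,
\[
  e^{\alpha\alpha'(\ip{x}{y}+s)}\,\mathcal E(\alpha x+\alpha'y)
  =e^{\alpha\alpha's}\,\mathcal E(\alpha x)\,\mathcal E(\alpha'y).
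\]
Comparing coefficients of $(\alpha\alpha')^a$ gives
\[
  \sum_{l=0}^ac_{a,l}(\ip{x}{y}+s)^l
  \ip{\mathbf H_{2(a-l)}}{x^{\otimes(a-l)}\otimes y^{\otimes(a-l)}}
  =\sum_{m=0}^ac_{a,m}s^mH_{a-m}(x)H_{a-m}(y).
\]
Therefore
\[
  E_m(x,\sigma;y,\tau)=\sum_{a=m}^Rc_{a,m}\,
  \E\bigl[t_a(\sigma)H_{a-m}(x)\cdot t_a(\tau)H_{a-m}(y)\bigr],
\]
which proves (E1).

For points $x_i$ and real numbers $\xi_i$, Theorem~\ref{thm:expansion}, Jensen's
inequality and Cauchy--Schwarz give
\[
  \E\Bigl(\sum_i\xi_i\,p(\ip{x_i}{X})\Bigr)^2
  \le(R+1)\sum_a\E\Bigl(\sum_i\xi_i\,t_a(\sigma_{x_i})H_a(x_i)\Bigr)^2 .
\]
This is (E2).

Since $\E\ip{\mathbf H_n}{T}^2\le n!\norm{T}_F^2$ for every tensor $T$, duality
gives $\norm{\E[\mathbf H_n\otimes Y]}_F^2\le n!\,\E\norm{Y}^2$ for every random
vector $Y$. Apply this with $Y=A_a\sum_it_a(\sigma_i)e_i$. The entries in block
$a$ of $F_l$ contribute to the left side of (E4) the amount
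\[
  c_{a,l}^2\,\norm{\E[\mathbf H_{2(a-l)}\otimes Y]}_F^2
  \le O(1)\sum_i\E\,t_a(\sigma_i)^2 .
\]
So (E4) holds with $Q(\sigma)=C'\sum_a\E\,t_a(\sigma)^2$ for a constant $C'$. This
form satisfies (E3), because $\sum_a\E A_a^2\preceq O(1)I$.

\paragraph{The semidefinite program.}
Identity \eqref{eq:split} is inverted by substituting $s-\ip{x}{y}$ for $s$. It
is thus a linear bijection between tuples $(F_l)$ and tuples $(E_m)$ in which
$E_m$ is bilinear in $(\sigma,\tau)$ and has degree at most $R-m$ in each of $x$
and $y$. Take as variables a symmetric coefficient matrix $\mathbf M_m$ of $E_m$
on $W_{R-m}\otimes\Sm$ for each $m$, together with the matrix of $Q$.

Condition (E1) says that $\mathbf M_m\succeq0$. Condition (E2) is a linear matrix
inequality on $W_{3R}$. Condition (E3) says that $Q\succeq0$ and that a linear
function of $Q$ is at most $CI$. Condition (E4) has the form
$\mathbf F^\top\mathbf F\preceq Q\otimes I$, with $\mathbf F$ linear in the
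variables, and is a linear matrix inequality by the Schur complement. All
dimensions, and the norms of all these linear maps, are $d^{O(1)}$. By (E3) and
(E4), the feasible set lies in a ball of radius $d^{O(1)}$.

\paragraph{General spectra and inexact input.}
The coefficient matrix of $k_R$ on $W$ is a linear function of the moments of
order at most $2R$. Fix $\xi=d^{-C_1}$. If the input is accurate enough, we can
compute this matrix to within $\xi$ in operator norm. Add $\xi I$, and let
$\tilde k$ be the resulting kernel. It is positive semidefinite, and for large
$C_1$ it is within $\epsilon/5$ of $k_R$ on $\cB\times\cB$.

Conditional expectations of $X$ with respect to finite partitions are
$b_0$-subgaussian, by Jensen's inequality. Their moments of order at most $2R$
can be made arbitrarily close to those of $X$. Choose one whose coefficient
matrix is within $3\xi$ of that of $\tilde k$, and take its envelope, of size
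$C$, say. Replace $\mathbf M_m$ by $\mathbf M_m+\xi'I$, $Q$ by $2Q+\xi''I$, and
$C$ by $2C+1$. We choose $\xi''$, then $\xi'$, then $\xi$ as sufficiently small
inverse powers of $d$.
\begin{itemize}
\item For small $\xi''$, condition (E3) holds strictly.
\item The matrix $\mathbf F$ changes by some $\Delta$ of norm at most
$\xi'd^{O(1)}$, and
$(\mathbf F+\Delta)^\top(\mathbf F+\Delta)\preceq2\mathbf F^\top\mathbf F+2\Delta^\top\Delta$.
So for small $\xi'$, condition (E4) holds strictly. So does (E1).
\item Every monomial of degree at most $3R$ occurs, up to a factor between two
positive constants, as a coordinate of $\psi(x)\otimes\sigma_x$. Hence the change
in $\mathbf M_0$ adds at least $\Omega(\xi')I$ to the matrix in (E2). For small
$\xi$, condition (E2) holds strictly for $\tilde k$.
\end{itemize}
All the margins are $d^{-O(1)}$, so the feasible set contains a ball of radius
$d^{-O(1)}$. The ellipsoid method finds a feasible point in polynomial time. \qed

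\subsection{Proof of Theorem~\ref{thm:features}}

We will choose a small constant $\beta<1$ and a large constant $N$. The implied
constants in the error bounds below do not depend on $\beta$ or $N$. By
\eqref{eq:HS}, $\norm{F_l(\sigma,\tau)}_F=O(1)$ for $\sigma,\tau\in\cN$. Hence the
functions $\psi(x)^\top F_l(\sigma,\tau)\psi(y)$ and $E_m(x,\sigma;y,\tau)$ are
bounded and Lipschitz in $(x,y)$, with constants $O(1)$, for
$\norm{x},\norm{y}\le3\rho$.

Let $\cV$ be the union of the sets $\cV(T)$ of Lemma~\ref{lem:junta}, over all
homogeneous blocks $T$ of all $F_l(\sigma,\tau)$ with $\sigma,\tau\in\cN$. Add one
more unit vector, so that $\cV$ is not empty. This set has polynomial size.

For $x\in\cB$, apply Lemma~\ref{lem:greedy} to $x/\rho$ with $\cA=\cV$. For
$n\le N$ put $\hat x_n=\rho P_n(x/\rho)$ and $r_n=x-\hat x_n$. Then
$\norm{r_n}\le\rho$ and $\norm{\hat x_n}\le2\rho$. Define $\hat y_n$ and $r_n'$
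from $y$ in the same way, and put $\Gamma_n=\gamma_n(x/\rho)+\gamma_n(y/\rho)$.
Lemma~\ref{lem:greedy} gives
\[
  \bigl|\ip{x}{y}-\ip{\hat x_n}{\hat y_n}-\ip{r_n}{r_n'}\bigr|
  =\bigl|\ip{r_n}{\hat y_n}+\ip{\hat x_n}{r_n'}\bigr|\le\rho^2\Gamma_n .
\]
It also gives $|\ip{v}{r_n}|,|\ip{v}{r_n'}|\le\rho\Gamma_n$ for $v\in\cV$.
Changing one argument of each block at a time and using Lemma~\ref{lem:junta},
\[
  \bigl|\psi(x)^\top F_l(\sigma,\tau)\psi(y)
  -\psi(\hat x_n)^\top F_l(\sigma,\tau)\psi(\hat y_n)\bigr|=O(\beta+\Gamma_n).
\]
Now apply \eqref{eq:split} at $(x,y)$ with $s=0$, and at $(\hat x_n,\hat y_n)$ with
$s=\ip{r_n}{r_n'}$. We obtain
\begin{equation}\label{eq:approx}
  E_0(x,\sigma;y,\tau)=\sum_{m=0}^R\ip{r_n}{r_n'}^m
  E_m(\hat x_n,\sigma;\hat y_n,\tau)+O(\beta+\Gamma_n).
\end{equation}

Round the greedy coefficients toward zero to multiples of $\beta/N$. This moves
$\hat x_n$ by at most $\rho\beta$, to a point $\tilde x_n$. The point $\tilde x_n$
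lies in the set $\mathcal X$ of all vectors $\rho\sum_{i\le N}c_iv_i$ of norm at most
$3\rho$, where $v_i\in\cV$ and $c_i\in[-1,1]$ is a multiple of $\beta/N$. The set
$\mathcal X$ has polynomial size. Equation \eqref{eq:approx} remains valid with
$\tilde x_n,\tilde y_n$ in the arguments of $E_m$.

By (E1), the restriction of $E_m$ to $\mathcal X\times\cN$ is the Gram matrix of
polynomially many vectors of bounded norm. The deterministic
Johnson--Lindenstrauss lemma~\cite{EIO}, applied to these vectors and the origin,
gives in polynomial time vectors $\chi_m(\tilde x,\sigma)\in\R^{O(\log d)}$ whose
inner products are within $\beta$ of $E_m$. With $\phi_m$ from
Lemma~\ref{lem:powers}, define
\[
  z_0(x,\sigma)=\bigoplus_{n=1}^N\bigoplus_{m=0}^R
  \sqrt{\mu_n}\;\phi_m(r_n)\otimes\chi_m(\tilde x_n,\sigma).
\]
This map has the stated dimension. By \eqref{eq:approx} and
Lemma~\ref{lem:greedy}, its error is
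\[
  O\Bigl(\beta+\sum_n\mu_n\Gamma_n\Bigr)=O\bigl(\beta+1/\sqrt{\ln N}\bigr),
\]
which is at most $\delta$ for suitable $\beta$ and $N$. \qed

\subsection{Proof of Theorem~\ref{thm:domination}}

Let $\eta\in(0,1/2)$, $\theta=\eta^7$ and $T=\lceil1/(\eta\theta)\rceil$. Put
$\lambda_i=\eta+i\theta$ for $0\le i\le T$. Then $T\theta\le2/\eta$ and
$\lambda_T\ge1/\eta$.

For each $i$, apply Lemma~\ref{lem:greedy} to $u_i=(L+\lambda_i)^{-1}Lv$ in the
inner product $\ip{\cdot}{(L+\lambda_i)\,\cdot}/(1+\lambda_T)$. The atoms have norm
at most $1$ in this inner product. So does $u_i$, because
\[
  \ip{u_i}{(L+\lambda_i)u_i}=\ip{v}{L^2(L+\lambda_i)^{-1}v}\le1 .
\]
Each greedy step takes one call to the search oracle.

Fix $n\le N$, and put
\[
  w_i=P_nu_i,\qquad e_i=Lv-(L+\lambda_i)w_i .
\]
The greedy residual is no longer than $u_i$, so
$\lambda_i\norm{w_i}^2\le\ip{w_i}{(L+\lambda_i)w_i}\le4$. Define $w_i'$ and $e_i'$
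from $v'$ in the same way. Let $\Delta_n$ be the largest value of $|\ip{e}{w}|$,
where $e$ is any $e_i$ or $e_i'$, and $w$ is $v$, $v'$, or any $w_j$ or $w_j'$.
All these vectors $w$ are $n$-short. Lemma~\ref{lem:greedy} therefore gives
\begin{equation}\label{eq:Delta}
  \sum_n\mu_n\Delta_n\le\frac{4(T+1)(1+\lambda_T)}{\sqrt{\ln N}} .
\end{equation}

\paragraph{Telescoping.}
Put $g_i=\ip{Lv}{w_i'}$ and $g_j'=\ip{w_j}{Lv'}$. Substituting
$Lv=(L+\lambda_j)w_j+e_j$ and $Lv'=(L+\lambda_i)w_i'+e_i'$ gives
\[
  \bigl|g_i-g_j'-(\lambda_j-\lambda_i)\ip{w_j}{w_i'}\bigr|\le2\Delta_n .
\]
Using this for the index pairs $(i,i+1)$ and $(i+1,i+1)$, we get
\begin{equation}\label{eq:tele}
  \bigl|g_i-g_{i+1}-\theta\ip{w_{i+1}}{w_i'}\bigr|\le4\Delta_n .
\end{equation}
The difference $f=w_i-w_{i+1}$ satisfies
$(L+\lambda_i)f=\theta w_{i+1}+e_{i+1}-e_i$. Taking the inner product with $f$
gives $\eta\norm{f}^2\le8\theta/\eta+4\Delta_n$. Hence
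$\norm{f}\le3\eta^{5/2}+2\sqrt{\Delta_n/\eta}$, and
\begin{equation}\label{eq:shift}
  \theta\sum_{i<T}|\ip{w_i-w_{i+1}}{w_i'}|\le12\eta+8\eta^{-2}\sqrt{\Delta_n}.
\end{equation}

\paragraph{Endpoints.}
We have $|g_T|\le\norm{w_T'}\le2\sqrt\eta$. For $r=v'-w_0'$ we have
$Lr=\eta w_0'+e_0'$, so
\[
  \ip{r}{Lr}\le\eta\ip{w_0'}{v'-w_0'}+2\Delta_n\le\eta/4+2\Delta_n .
\]
By Cauchy--Schwarz for the form $L$,
\[
  |\ip{v}{Lv'}-g_0|=|\ip{v}{Lr}|\le\sqrt\eta/2+\sqrt{2\Delta_n}.
\]

\paragraph{Conclusion.}
Sum \eqref{eq:tele} over $i<T$, and use \eqref{eq:shift} and the endpoint bounds.
This gives
\[
  \Bigl|\theta\sum_{i<T}\ip{w_i}{w_i'}-\ip{v}{Lv'}\Bigr|
  \le15\sqrt\eta+C_\eta\bigl(\Delta_n+\sqrt{\Delta_n}\bigr),
\]
where $C_\eta$ depends only on $\eta$. Choose $\eta$ with
$15\sqrt\eta\le\delta/2$. By \eqref{eq:Delta} and Jensen's inequality, we can then
choose $N$ so that the $\mu$-average of the last term is at most $\delta/2$. The
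required vectors are $\sqrt{\mu_n\theta}\,P_nu_i$ for $1\le n\le N$ and $0\le i<T$,
and $K=NT$. They depend on $v$ but not on $v'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Compute $\tilde k$ and its envelope by Theorem~\ref{thm:envelope}. Let
$\mathbf M_0$ be the coefficient matrix of $E_0$, and put
\[
  \Psi_\sigma\xi=\mathbf M_0^{1/2}(\xi\otimes\sigma)\quad(\xi\in W),\qquad
  \Psi(x,\sigma)=\Psi_\sigma\psi(x).
\]
Then $\Psi$ is an exact feature map for $E_0$.

Let $\psi_j(x)$ be the projection of $\psi(x)$ to $W_j$. The map
$\psi(x)\mapsto x^{\otimes l}\otimes\psi_{R-l}(x)$ is a coordinate projection
followed by an isometry. Call it $J_l$. Setting $s=0$ in \eqref{eq:split} gives
$\Psi_\sigma^\top\Psi_\sigma=\sum_lJ_l^\top(I\otimes F_l(\sigma,\sigma))J_l$. So by
\eqref{eq:HS},
\begin{equation}\label{eq:Psi}
  \norm{\Psi_\sigma}^2\le(R+1)\sqrt{Q(\sigma)}\,\norm{\sigma}_*\qquad(\sigma\in\Sm).
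\end{equation}
In particular, $\norm{\Psi(x,\sigma)}\le C_2$ on $\cB\times\cD$, for a constant
$C_2\ge1$.

\paragraph{Reduction to atoms.}
Factor $\tilde k(x,y)=\ip{\Phi(x)}{\Phi(y)}$ with $\Phi$ polynomial. By (E2), the
assignment $\Psi(x,\sigma_x)\mapsto\Phi(x)$ extends to a linear contraction $\Pi$,
which we set to zero on the orthogonal complement of the span. Both sides are
explicit polynomials in $x$, so $\Pi$ can be computed by linear algebra. With
$L=\Pi^\top\Pi$ we have $0\preceq L\preceq I$ and
\[
  \tilde k(x,y)=\ip{\Psi(x,\sigma_x)}{L\Psi(y,\sigma_y)} .
\]
Let $\cN$ be given by Lemma~\ref{lem:net}, and let $\tau_x\in\cN$ minimize
$Q(\sigma_x-\tau)$. Apply \eqref{eq:Psi} to $\sigma_x-\tau_x$. If the constant in
Lemma~\ref{lem:net} is small enough, then
\begin{equation}\label{eq:atoms}
  \bigl|\tilde k(x,y)-\ip{\Psi(x,\tau_x)}{L\Psi(y,\tau_y)}\bigr|\le\epsilon/5
  \qquad(x,y\in\cB).
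\end{equation}
Let $\cA=\{\Psi(x,\tau)/C_2:x\in\cB,\ \tau\in\cN\}$. Note that $x$ and $\tau$ vary
independently here.

\paragraph{The search oracle.}
Let $w$ be a unit vector, and fix $\tau\in\cN$. By \eqref{eq:Psi}, the polynomial
\[
  x\mapsto\ip{w}{\Psi(x,\tau)}=\ip{\Psi_\tau^\top w}{\psi(x)}
\]
has coefficient tensors of bounded Frobenius norm. Apply Lemma~\ref{lem:junta} to
them, and let $V$ be the span of the resulting vectors. Its dimension is
$O(\beta^{-2})$. Projecting $x\in\cB$ onto $V$ changes the polynomial by
$O(\beta)$, and the polynomial is $O(1)$-Lipschitz on $\cB$. So a search over a
$\beta$-net of $V\cap\cB$, which has constant size, maximizes its absolute value to
within $O(\beta)$. Trying every $\tau\in\cN$ gives a polynomial-time search oracle.
It returns each atom together with its label $(x,\tau)$.

\paragraph{The feature map.}
Apply Theorem~\ref{thm:domination} with $\delta=\epsilon/(5C_2^2)$ to
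$v=\Psi(x,\tau_x)/C_2$. This gives
\[
  C_2w_j(v)=\sum_ic_{ji}\Psi(x_{ji},\tau_{ji}),\qquad\sum_i|c_{ji}|\le K
  \qquad(1\le j\le K).
\]
Let $z_0$ be given by Theorem~\ref{thm:features} with accuracy $\epsilon/(5K^3)$,
and define
\[
  z(x)=\bigoplus_{j=1}^K\ \sum_ic_{ji}\,z_0(x_{ji},\tau_{ji}).
\]
Let $v'$ be the atom associated with $y$. Then $\ip{z(x)}{z(y)}$ is within
$\epsilon/5$ of $C_2^2\sum_j\ip{w_j(v)}{w_j(v')}$, which is within $\epsilon/5$ of
$\ip{\Psi(x,\tau_x)}{L\Psi(y,\tau_y)}$. Together with \eqref{eq:atoms},
Theorem~\ref{thm:envelope} and \eqref{eq:trunc}, this bounds the total error by
$\epsilon$. The dimension is $KD_0\le d\cdot2^{O((\log\log d)^2)}$, and every step
takes polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the zero-knowledge PCP theorem of Gur, O'Connor and Spooner~\cite{GOS}, in
the following form. Satisfiability of formulas of size $n$ has a non-adaptive
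verifier that uses $O(\log n)$ random bits and reads a constant number $q\ge1$ of
bits from a proof of polynomial length $d$.
\begin{itemize}
\item For an unsatisfiable formula, every proof is accepted with probability at
most $1/2$.
\item For a satisfiable formula, there is a random proof $Y\in\{0,1\}^d$ that is
always accepted. The joint law of any $n$ of its bits can be sampled in expected
polynomial time from the formula alone.
\end{itemize}

For $\omega\in\R^d$, let $P(\omega)$ be the acceptance probability of a random proof
with independent bits $y_j$ satisfying $\E(-1)^{y_j}=\cos\omega_j$. It can be
evaluated in polynomial time. Expand each local test as a multilinear polynomial,
and write each product of cosines as an average of cosines. This gives
\[
  P(\omega)=\sum_u\xi_u\cos\ip{\omega}{u},\qquad\sum_u|\xi_u|\le2^q,
\]
where each $u$ lies in $\{0,\pm1\}^d$ and has $\norm{u}\le\sqrt q$. Set $b=\pi$,
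$M=\sqrt q$ and $\epsilon=2^{-q}/10$.

Suppose that the formula is satisfiable. Let $X_j=\pi s_jY_j$, where the $s_j$ are
independent uniform signs. Then $X$ is symmetric and $\pi$-subgaussian, and
$P(X)=1$ always. A moment of $X$ of order at most $K$ is either zero, or a power of
$\pi$ times the probability that at most $K$ given bits of $Y$ all equal $1$. By
sampling, we can estimate all these moments to within $d^{-K}$ in polynomial time,
with probability at least $0.99$.

Run the assumed algorithm on these estimates. If it succeeds, then
$\sum_ia_i\le1+\epsilon\le1.05$ and $\sum_ia_iP(\omega_i)\ge1-2^q\epsilon=0.9$. The
weights are non-negative, so some node has $P(\omega_i)>0.85$. If the formula is
unsatisfiable, then $P(\omega)\le1/2$ for every $\omega$. We therefore run this
procedure with a polynomial time limit, and accept if it returns a node with
$P(\omega_i)>3/4$. This decides satisfiability with probability at least $2/3$.
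\qed

\end{document}
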